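\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\varepsilon}
\newcommand{\db}{\bar\partial}
\newcommand{\oD}{\overline D}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\pf}[1]{\par\medskip\noindent{\it #1.}\ }
\title{On the order and the noise gain of recursive predictors\\ and near-ideal filters for multiband time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal stable recursive filters are considered for discrete time processes with spectrum in finitely many separated bands. On each band, the filter has to reproduce a given rational response. These responses may have unstable poles at one common point, so predictors and ideal filters are both covered. We characterize, on the logarithmic scale, all attainable combinations of accuracy, noise gain and order: a combination is attainable if and only if a certain system of subharmonic functions exists. On this scale, the least order of a predictor for band-limited processes is found explicitly for every gain, and that of a causal near-ideal low-pass filter is found asymptotically for a narrow guard band. When causality and the gain constraint are dropped, the method gives the exact geometric rate of best rational approximation for any number of distinct levels. This extends the two-level theorem of Zolotarev and Gonchar.

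\medskip\noindent
Key words: prediction, band-limited processes, ideal filters, rational approximation, subharmonic functions.
\end{abstract}

\section{Introduction}

This paper is concerned with the cost of pathwise prediction and filtering. Dokuchaev (2012) showed that certain convolution sums over the future of a band-limited or high-frequency process can be approximated by sums over its past. He also showed that a mixture of such processes is predictable when an ideal low-pass filter is available for it. His predictors amplify noise more and more as the accuracy improves, and he suggested replacing their transfer functions by rational ones in practice; see also Dokuchaev (2023). This leads to the following question. How many states does a causal stable filter need in order to reproduce a predictor or an ideal filter with error $\e$, if it may amplify noise at most $\e^{-b}$ times?

Several parts of this question are classical. Approximation with prescribed poles, and in particular by nonrecursive filters, is described by Green functions; see Walsh (1969) and Shen and Strang (1999). Causal approximation with bounded gain and unrestricted order was studied by Baratchart {\it et al} (1996). With free poles, and without causality, the rate for a response with two levels is given by Zolotarev's solution and its extension by Gonchar (1969). Free poles can double Walsh's exponent. This was proved by Gonchar and Rakhmanov (1989), building on work of Stahl, when the complement of the extremal set of poles is connected. Prokhorov (1994), extending a result of Parfenov, proved the corresponding upper estimate in general, along a subsequence of orders. For an ideal filter the poles have to separate the bands, so the complement is disconnected; see Buslaev (2013) and Rakhmanov (2016) on this difficulty. These results with free poles do not control stability or gain.

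We answer the question on the logarithmic scale for any finite set of separated bands and any rational responses whose unstable poles lie at one point (Theorem~\ref{main}). Eremenko and Sodin (1992) studied value distribution by passing from meromorphic functions to systems of subharmonic functions with equal pairwise maxima. Our main step is a converse: the bounds expressed by such a system can be realized by rational functions, with the poles kept out of a given set. The proof uses their theorem on lower envelopes to solve a vector $\db$-equation with weights.

We then evaluate the answer for predictors (Theorem~\ref{pred}) and, for narrow guard bands, for the causal low-pass filter (Theorem~\ref{low}). The same construction gives the rate of best rational approximation, without causality, for any number of levels (Theorem~\ref{off}). We know of no earlier proof of this formula for three or more levels.

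\section{Definitions}

Let $D=\{|z|<1\}$ and $\T=\{|z|=1\}$. For $x\in\ell_2$ we write $X(z)=\sum_t x(t)z^t$. Thus our variable is the reciprocal of the one in Dokuchaev (2012).

A {\em filter} is a rational function $R=P/Q$ with complex coefficients, written in lowest terms. Its order is $\deg R=\max(\deg P,\deg Q)$, the least number of states of a recursion that implements it. We call $R$ {\em causal} if it has no poles in $\oD$; this includes stability.

Let $E_1,\dots,E_q\subset\T$ be disjoint nonempty sets, each a finite union of nondegenerate closed arcs, with $E=\bigcup_jE_j\ne\T$. Let $K_1,\dots,K_q$ be distinct rational functions with no poles in $\oD\setminus\{0\}$. Given a process $x\in\ell_2$ with $X=0$ on $\T\setminus E$, we wish to compute the process $y$ with $Y=K_jX$ on $E_j$ and $Y=0$ elsewhere. For example, $q=1$, $K_1=1/z$ is one-step prediction, and $q=2$, $K_1=1$, $K_2=0$ is ideal filtering. The worst $\ell_2$-error for $\|x\|_{\ell_2}\le1$ and the noise gain are
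\[
e(R)=\max_j\max_{E_j}|R-K_j|,\qquad M(R)=\max_\T|R|.
\]
An automorphism of $D$, applied to the filter and to the data, preserves $e$, $M$, the order and causality. Hence responses with poles at any one point of $D$ reduce to this setting. This covers the kernels in Theorem 1 of Dokuchaev (2012).

\begin{definition}
A pair $(n,b)\in[0,\infty)^2$ is attainable if there are causal filters $R_\lambda$, $\lambda>0$, such that, as $\lambda\to\infty$,
\begin{equation}\label{att}
e(R_\lambda)\le e^{-\lambda+o(\lambda)},\qquad M(R_\lambda)\le e^{b\lambda+o(\lambda)},\qquad \deg R_\lambda\le n\lambda+o(\lambda).
\end{equation}
\end{definition}

Subharmonic functions are assumed not to be identically $-\infty$. We say that a subharmonic function on $\C$ has {\em growth $n$} if it is at most $n\log^+|z|+O(1)$.

\begin{definition}
Subharmonic functions $U=(U_0,\dots,U_q)$ on a plane domain form a system if $\max(U_i,U_j)$ is the same function $U^*$ for all $i\ne j$. A system on $\C$ has growth $n$ if $U^*$ does.
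\end{definition}

Thus, at each point, at most one member of a system is smaller than the others.

\section{The main results}

\subsection{Attainable orders and gains}

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The pair $(n,b)$ is attainable.
\item[(ii)] There are causal filters satisfying \eqref{att} along some sequence $\lambda\to\infty$.
\item[(iii)] There is a system $U$ on $\C$ of growth $n$ such that
\begin{itemize}
\item[(a)] $U_0$ is harmonic in $D$;
\item[(b)] $U_j\le U_0-1$ on $E_j$ for $j=1,\dots,q$;
\item[(c)] $U^*\le U_0+b$ on $\T$;
\item[(d)] $U_j(0)\ge U_0(0)$ whenever $K_j$ has a pole at $0$.
\end{itemize}
\end{itemize}
\end{theorem}

In particular, the attainable pairs depend on the responses only through the list of those that have a pole at $0$. The heights of the levels of an ideal filter play no role.

\subsection{Predictors for band-limited processes}

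For $0<\Omega<\theta<\pi$, put $\rho(\omega)=|(\cos\omega-\cos\Omega)(\cos\omega-\cos\theta)|^{-1/2}$ and
\begin{equation}\label{sc}
s(\theta)=\frac{\int_\Omega^\theta(\pi-\omega)\rho\,d\omega}{\pi\int_\Omega^\theta\rho\,d\omega},\qquad
c(\theta)=\frac{2\int_0^\Omega\rho\,d\omega}{\pi\int_\Omega^\theta\rho\,d\omega}.
\end{equation}
We will see that $s$ decreases strictly from $1-\Omega/\pi$ to $0$. For $b>\Omega/(\pi-\Omega)$, define
\[
n_\Omega(b)=(1+b)\,c(\theta),\qquad\text{where}\quad s(\theta)=\frac1{1+b}.
\]
For all other real $b$, put $n_\Omega(b)=\infty$.

\begin{theorem}\label{pred}
Let $q=1$ and $E=\{e^{i\omega}:|\omega|\le\Omega\}$, and let $K_1$ have a pole at $0$. Then $(n,b)$ is attainable if and only if $n\ge n_\Omega(b)$.
\end{theorem}

The substitution $z\mapsto-z$ gives the result for high-frequency processes.

\subsection{Filters with several levels, without causality}

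A recorded process can be filtered by forward and backward recursions. This allows any rational function without poles on $\T$, and poles on $\T\setminus E$ can be moved off $\T$ by an arbitrarily small perturbation. We therefore put
\[
e_N=\inf\{e(R):\ R\text{ is rational},\ \deg R\le N\}.
\]
Define
\begin{equation}\label{part}
\mathcal C=\inf\ \frac1{2\pi}\sum_{j=1}^q\int|\nabla u_j|^2\,dA.
\end{equation}
The infimum is over nonnegative functions $u_j$ from the Sobolev space $H^1$ of the Riemann sphere such that $u_iu_j=0$ for $i\ne j$ and $u_j\ge1$ q.e.\ on $E_j$. Here ``q.e.'' means outside a polar set, and quasicontinuous representatives are used. So $\mathcal C$ is the least total capacity of a partition of the sphere that separates the bands.

\begin{theorem}\label{off}
If $q\ge2$, then
\[
\lim_{N\to\infty}e_N^{1/N}=\exp(-2/\mathcal C).
\]
This remains true if the $E_j$ are disjoint finite unions of nondegenerate continua in $\C$, the set $\C\setminus E$ is connected, and the $K_j$ are any distinct rational functions without poles on $E$.
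\end{theorem}

For $q=2$, the number $\mathcal C$ is four times the capacity of the condenser $(E_1,E_2)$, and we recover the Zolotarev--Gonchar rate.

\section{On the cost of an ideal low-pass filter}

Let $K_1=1$ on $|\omega|\le\Omega_1$ and $K_2=0$ on $\Omega_2\le|\omega|\le\pi$, where $z=e^{i\omega}$ and $0<\Omega_1<\Omega_2<\pi$. We measure the guard band by the number $\delta\in(0,\pi/2)$ with
\[
\sin\delta=\frac{\sin((\Omega_2-\Omega_1)/2)}{\sin((\Omega_2+\Omega_1)/2)}.
\]
Let $n^*(b)$ be the infimum of those $n$ for which $(n,b)$ is attainable, with $\inf\emptyset=\infty$. Let $\mathbf K(k)$ be the complete elliptic integral of the first kind with modulus $k$, and let $\mathbf K'(k)=\mathbf K(\sqrt{1-k^2})$.

\begin{theorem}\label{low}
Let $\Omega=\pi-2\delta$, and assume that $\gamma=\cos\delta-2\delta/\pi>0$. Then
\begin{equation}\label{two}
2\gamma\, n_\Omega(b/\gamma-1)\le n^*(b)\le2n_\Omega(b).
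\end{equation}
Let $\delta\to0$ and $\delta b\to\beta<\infty$. If $\beta<\pi/2$, then eventually $n^*(b)=\infty$. If $\beta>\pi/2$, then
\[
n^*(b)\sim\frac{4\,\mathbf K(k)}{\pi\delta},\qquad\text{where}\quad\mathbf K'(k)=\beta.
\]
\end{theorem}

For a narrow guard band, a real-time filter with error $\e$ and order $O(\log(1/\e))$ therefore needs a gain of at least about $\e^{-\pi/(2\delta)}$. As the allowed gain grows, the least order decreases towards about $(2/\delta)\log(1/\e)$. Without causality, the coefficient of $\log(1/\e)$ is only $O(\log(1/\delta))$.

\section{Proofs}

We use the following known facts. For (F1)--(F3), see H\"ormander (1994) and Ransford (1995).
\begin{itemize}
\item[(F1)] Let subharmonic functions $u_k$ on a domain be locally uniformly bounded above and not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along it, $\limsup u_k\le u$, with equality q.e. Also $\limsup\max_F(u_k-f)\le\max_F(u-f)$ for compact $F$ and continuous $f$ (Hartogs' lemma).
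\item[(F2)] A nondegenerate continuum is not thin at any of its points. Hence an inequality between two subharmonic functions that holds q.e.\ on it holds everywhere on it.
\item[(F3)] If $\varphi$ is subharmonic on a bounded open set $O$, then $\db p=f$ has a solution with $\int_O|p|^2e^{-\varphi}\le C\int_O|f|^2e^{-\varphi}$, provided the right side is finite. The constant $C$ depends only on $O$.
\item[(F4)] If finitely many subharmonic functions on a plane domain have subharmonic pairwise minima, then the minimum of all of them is subharmonic (Eremenko and Sodin (1992); Eremenko, Fuglede and Sodin (1992)).
\end{itemize}
We also recall that the Riesz measure $\Delta Z/2\pi$ of a function $Z$ of growth $m$, completed by an atom at infinity, has mass $m$ on the sphere. The difference of two such functions is, up to a constant, the logarithmic potential of the difference of their measures, taken with the chordal distance.

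Write $K_j=A_j/B_j$ with coprime polynomials. For $\mathbf s=(P,Q)\in\C^2$, put
\[
L_0\mathbf s=Q,\qquad L_j\mathbf s=B_j(z)P-A_j(z)Q.
\]
None of these linear forms is zero at any $z$. Any two of them are independent for $z$ outside a finite set. Constants denoted by $C$ do not depend on $\lambda$.

\subsection*{Realization of a system}

For a system $U$, put $S_U=\max_iU_i+\min_iU_i$. Since $\max(U_0,\min_{j\ge1}U_j)=U^*$, we have
\begin{equation}\label{S}
S_U=U_0+\min_{j\ge1}U_j.
\end{equation}
The componentwise maximum of two systems is a system. Adding one subharmonic function to all members also gives a system. So do the regularizations
\[
U_i^{(r)}(z)=\max_{|\zeta-z|\le r}U_i(\zeta).
\]
They decrease to $U_i$ as $r\downarrow0$. They are convex in $\log r$, hence continuous in $r$, and therefore continuous in $z$.

\begin{lemma}\label{pair}
For every system $U$, the function $S_U$ is subharmonic. For continuous systems $X,Y$ on the same domain, the function $G=S_X+\max_i(Y_i-X_i)$ is subharmonic.
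\end{lemma}

\pf{Proof of Lemma \ref{pair}}
For $i\ne j$ we have $\min(U^*+U_i,U^*+U_j)=U_i+U_j$. So the first statement follows from (F4).

At a given point, put $x=X^*-\min X_i$ and $y=Y^*-\min Y_i$. If some index gives both minima, then $G=X^*+Y^*-\min(x,y)$. Otherwise $G=X^*+Y^*$. In both cases $2G\ge S_X+S_Y$. Moreover, for real $t$, the system $Z=\max(X,Y+t)$ satisfies
\begin{equation}\label{quad}
S_Z=\max(S_X,\ G+t,\ S_Y+2t).
\end{equation}
In the first case, this follows by expanding $S_Z=\max(X^*,Y^*+t)+\max(X^*-x,Y^*+t-y)$. In the second case, assume by symmetry that $X^*\ge Y^*+t$. Then $S_Z=X^*+\max(X^*-x,Y^*+t)$ and $S_Y+2t\le G+t$, which gives \eqref{quad}.

Suppose $2G>S_X+S_Y$ at $z_0$. Choose $t$ so that the middle term of \eqref{quad} is strictly the largest there. Then $G=S_Z-t$ near $z_0$, which is subharmonic. If instead $2G=S_X+S_Y$ at $z_0$, the sub-mean inequality at $z_0$ follows from that for $(S_X+S_Y)/2\le G$. $\Box$

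\medskip
For a continuous system $W$ on $\C$ and $\lambda>0$, define a norm on $\C^2$, depending on $z$, by
\[
|\mathbf s|_W^2=|\mathbf s|^2e^{-2\lambda W^*}+\sum_{i=0}^q|L_i\mathbf s|^2e^{-2\lambda W_i}.
\]
Let $\|\mathbf s\|_{W,O}^2=\int_O|\mathbf s|^2_W\,dA$.

\begin{lemma}\label{dbar}
Let $W$ be a continuous system on $\C$, let $\mathcal B$ be a disc, and let $\kappa>0$. For all large $\lambda$ and all $\mathbf f$ with $\|\mathbf f\|_{W,\mathcal B}<\infty$, the equation $\db\mathbf s=\mathbf f$ has a solution in $\mathcal B$ with $\|\mathbf s\|_{W,\mathcal B}\le e^{\kappa\lambda}\|\mathbf f\|_{W,\mathcal B}$.
\end{lemma}

\pf{Proof of Lemma \ref{dbar}}
It suffices to prove the statement for $X_i=W_i+\alpha|z|^2$, for all $\alpha,\kappa>0$, since the two norms differ on $\mathcal B$ by a factor of at most $e^{C\alpha\lambda}$.

Consider the dual norm $|\mathbf t|_*=\sup_{\mathbf s}|\det(\mathbf s,\mathbf t)|/|\mathbf s|_X$. In dimension two it equals $|\mathbf t|_X$ divided by the square root of the determinant of the form $|\cdot|^2_X$. By the Cauchy--Binet formula, this determinant is comparable to $e^{-2\lambda S_X}$. Indeed, no pair of terms contributes more, and the form $L_k$ with the least $X_k$, paired with the two coordinates, contributes this much. Hence
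\begin{equation}\label{dual}
|\mathbf t|_*\asymp e^{\lambda S_X}|\mathbf t|_X,
\end{equation}
uniformly in $\lambda$ and locally uniformly in $z$. By the Hahn--Banach theorem, it is enough to prove the $L^2$-inequality $\|\mathbf t\|_*\le e^{\kappa\lambda}\|\db\mathbf t\|_*$ for $\mathbf t\in C_c^\infty(\mathcal B,\C^2)$ and large $\lambda$.

Suppose that it fails. Then, along a sequence $\lambda\to\infty$, there are $\mathbf t_\lambda$ with $\|\mathbf t_\lambda\|_*=1$ and $\|\db\mathbf t_\lambda\|_*\le e^{-\kappa\lambda}$. Extend them by zero. We may assume that the probability measures $|\mathbf t_\lambda|_*^2\,dA$ converge weakly. Let $z_0$ be a point in the support of the limit.

Choose $k$ with $X_k(z_0)$ least, and a constant linear form $L'$ independent of $L_k$ at $z_0$. Recall that $X_i(z_0)=X^*(z_0)$ for $i\ne k$. By \eqref{dual} and continuity, on a small disc $\mathcal B_0$ centered at $z_0$ the norm $|\mathbf t|_*$ is within a factor $Ce^{\kappa\lambda/4}$ of
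\[
e^{\lambda X^*(z_0)}|L_k\mathbf t|+e^{\lambda X_k(z_0)}|L'\mathbf t|.
\]
Apply the Cauchy transform on $\mathcal B_0$ to $\db\mathbf t_\lambda$ in each of the holomorphic coordinates $L_k,L'$. Subtracting the result from $\mathbf t_\lambda$ gives holomorphic $\mathbf h_\lambda$ with $\|\mathbf t_\lambda-\mathbf h_\lambda\|_{*,\mathcal B_0}\le Ce^{-\kappa\lambda/2}$. Thus, for large $\lambda$,
\begin{equation}\label{mass}
\|\mathbf h_\lambda\|_{*,\mathcal B_0}\le2,\qquad\text{and}\qquad\liminf\|\mathbf h_\lambda\|_{*,O}>0\ \text{ for every neighborhood $O\subset\mathcal B_0$ of }z_0.
\end{equation}

Fix a constant $\ell$ smaller than all the functions $X_i-S_X$ on $\mathcal B_0$. By (F1), we may assume that $\max(\lambda^{-1}\log|L_i\mathbf h_\lambda|,\ell)\to Y_i$ and $\max(\lambda^{-1}\log|\mathbf h_\lambda|,\ell)\to Y^*$ in $L^1_{\rm loc}(\mathcal B_0)$. Since $L_i$ and $L_j$ are independent off a finite set, $\max(Y_i,Y_j)=Y^*$ a.e., and hence everywhere. So $Y$ is a system.

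The first part of \eqref{mass}, together with \eqref{dual} and the mean value inequality on small discs, gives $Y_i\le X_i-S_X$ for all $i$. Equality holds at $z_0$ for some $i$. Otherwise we would also have $Y^*<X^*-S_X$ at $z_0$, and Hartogs' lemma would give $|\mathbf h_\lambda|_*\to0$ uniformly near $z_0$, contrary to \eqref{mass}.

Put $G_r=S_X+\max_i(Y_i^{(r)}-X_i)$. Then $G_r(z_0)\ge0$. As $r\to0$, we have $G_r\le o(1)$ on a fixed circle $|z-z_0|=d$ in $\mathcal B_0$. By Lemma~\ref{pair} applied to $W$ and $Y^{(r)}$, the function $G_r-\alpha|z|^2$ is subharmonic. Its sub-mean inequality gives $0\le G_r(z_0)\le o(1)-\alpha d^2$, a contradiction. $\Box$

\begin{lemma}\label{real}
Let $\Sigma\subset\oD$ be a finite union of nondegenerate continua with connected complement, and let $K_1,\dots,K_q$ be any distinct rational functions. Let $U$ be a system of growth $n$ such that $U_0$ is harmonic near $\Sigma$, and $U_j\ge U_0$ at the poles of $K_j$ in $\Sigma$. Let $0<\e<1$. Then for all large $\lambda$ there is a rational $R$ without poles on $\Sigma$ such that $\deg R\le(n+2\e)\lambda$ and
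\[
|B_jR-A_j|\le\exp\bigl(\lambda(U_j^{(\e)}-U_0+\e)\bigr)\quad\text{on }\Sigma,\qquad j=1,\dots,q.
\]
\end{lemma}

\pf{Proof of Lemma \ref{real}}
Choose a bounded neighborhood $O$ of $\Sigma$ such that $U_0=\Re h$ with $h$ holomorphic near $\overline O$, and $\overline O\setminus\Sigma$ contains no pole of any $K_j$. Take $\chi\in C_c^\infty(O)$ equal to $1$ near $\Sigma$. Let $g$ be the Green function of $\C\setminus\Sigma$ with pole at infinity, extended by zero. It is continuous, subharmonic and positive off $\Sigma$. Choose $\eta\in(0,\e/4)$ with $\e g\ge8\eta$ on the support of $\db\chi$. Then choose $r\in(0,\e)$ so that the continuous system $V=U^{(r)}$ satisfies $V_0\le U_0+\eta$ on $\overline O$.

{\em Step 1: a solution near $\Sigma$.} Put $Q_1=e^{\lambda h}$. The compact sets
\[
F_j=\{z\in\overline O:V_j\le U_0-\eta\},\qquad j\ge1,
\]
are disjoint, because $V$ is a system and $U_0\le V^*$. The set $F_j$ contains no pole of $K_j$. So there is a smooth function $f$ on $\C$, independent of $\lambda$, that equals $K_j$ near $F_j$ for each $j$.

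The function $\varphi=S_V-U_0$ is subharmonic in $O$ by Lemma~\ref{pair}. By \eqref{S},
\[
\min_{j\ge1}V_j\le\varphi\le\min_{j\ge1}V_j+\eta.
\]
In particular, $|Q_1|\le e^{\lambda(\varphi+\eta)}$ where $\db f\ne0$. By (F3), there is $p$ with $\db p=Q_1\db f$ and $\int_O|p|^2e^{-2\lambda\varphi}\le Ce^{2\eta\lambda}$. The pair $\mathbf s_1=(fQ_1-p,\,Q_1)$ is holomorphic in $O$, and
\[
L_j\mathbf s_1=(B_jf-A_j)Q_1-B_jp.
\]
The first term vanishes on $F_j$ and is at most $Ce^{\lambda(V_j+\eta)}$ elsewhere. It follows that $\|\mathbf s_1\|_{V,O}\le Ce^{2\eta\lambda}$.

{\em Step 2: extension to a large disc.} Put $W_i=V_i+\e g$ and $\mathcal B=\{|z|<2\varrho\}\supset\overline O$, where $\varrho\ge2$ is fixed below. We have $\|\mathbf s_1\db\chi\|_{W,\mathcal B}\le Ce^{-6\eta\lambda}$. Lemma~\ref{dbar} gives $\mathbf s$ with $\db\mathbf s=\mathbf s_1\db\chi$ and $\|\mathbf s\|_{W,\mathcal B}\le Ce^{-5\eta\lambda}$.

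The pair $\mathbf s_2=(P_2,Q_2)=\chi\mathbf s_1-\mathbf s$ is holomorphic in $\mathcal B$, with $\|\mathbf s_2\|_{W,\mathcal B}\le Ce^{2\eta\lambda}$. The pair $\mathbf s$ is holomorphic near $\Sigma$. Apply the mean value inequality on discs where the $W_i$ vary by less than $\eta$. Since $W=V$ on $\Sigma$, we get
\begin{equation}\label{point}
|Q_2-Q_1|\le Ce^{\lambda(V_0-4\eta)},\qquad|L_j\mathbf s_2|\le Ce^{\lambda(V_j+3\eta)}\qquad\text{on }\Sigma.
\end{equation}
In the same way, $|\mathbf s_2|\le Ce^{C_0\lambda}\varrho^{(n+\e)\lambda}$ on $|z|=\varrho$, where $C_0$ does not depend on $\varrho$.

{\em Step 3: truncation.} Let $(P,Q)$ be the Taylor polynomial of $\mathbf s_2$ of degree $\lfloor(n+2\e)\lambda\rfloor$. By the Cauchy estimates, it differs from $\mathbf s_2$ on $\oD$ by at most $Ce^{C_0\lambda}\varrho^{-\e\lambda}$. Fix $\varrho$ so large that $C_0-\e\log\varrho\le V_i-4\eta$ on $\Sigma$ for all $i$. Then \eqref{point} holds for $(P,Q)$ as well. Hence $|Q|\ge e^{\lambda U_0}/2$ on $\Sigma$ for large $\lambda$, and $R=P/Q$ has the required properties. $\Box$

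\medskip
By upper semicontinuity, $\max_F(U_j^{(\e)}-U_0)\to\max_F(U_j-U_0)$ as $\e\to0$, for every compact $F\subset\Sigma$. We use this whenever we apply Lemma~\ref{real}.

\subsection*{Proofs of the theorems}

\pf{Proof of Theorem \ref{main}}
Clearly (i) implies (ii).

{\em (ii) implies (iii).} Write $R_\lambda=P/Q$ with $\max_{\oD}|Q|=1$. Then $|P|\le C$ on $E_1$. By the Bernstein--Walsh inequality, the subharmonic functions
\[
u_0=\lambda^{-1}\log|Q|,\qquad u_j=\lambda^{-1}\log\max\bigl(|B_jP-A_jQ|,\ e^{-\lambda}|Q|\bigr)
\]
are at most $(n+o(1))\log^+|z|+C$. Each has maximum at least $-1$ on $\oD$. By (F1), along a subsequence they converge to subharmonic functions $U_i$ of growth $n$. These form a system, since any two of the forms $L_i$ are independent off a finite set.

On $E_j$ we have $u_j\le u_0-1+o(1)$. By (F1), property (b) holds q.e.\ on $E_j$, and by (F2) it holds everywhere there. So far we have used neither causality nor the bound on the gain.

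Property (c) follows in the same way from $u_j\le u_0+b+o(1)$ on $\T$. The functions $u_0$ are harmonic in $D$, so they converge locally uniformly there, and (a) holds. If $K_j$ has a pole at $0$, then $B_j(0)=0\ne A_j(0)$. So $u_j(0)\ge u_0(0)-o(1)$, and (F1) gives (d).

{\em (iii) implies (i).} We modify $U$ so that $U_0$ becomes harmonic near $\oD$. Let $\e>0$, and let $\mu$ be the Riesz measure of $U_0$ restricted to $\{|z|\le2\}$. Put
\[
T(z)=\int\log|z-\zeta|\,d\mu(\zeta)+(n+\e-\mu(\C))\log^+|z|-\ell,
\]
with $\ell$ so large that $T\le U_0-1$ on $\oD$. Replace each $U_i$ by $\max(U_i,T)$. Properties (a)--(d) are preserved, and all $U_i$ now equal the harmonic function $T$ for $|z|\ge\varrho$, for some $\varrho>2$.

By the Poisson--Jensen formula, $U_0$ equals the Poisson integral of its boundary values in $D$, and each $U_j$ is at most its own. Let $m_j(z)$ be the harmonic measure of $\T\setminus E_j$ at $z$. Then (b) and (c) give
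\begin{equation}\label{inside}
U_j-U_0\le-1+(1+b)m_j\le b\qquad\text{in }D.
\end{equation}

Given $H>0$, we choose a polynomial $p$ with two properties. First, $\Re p>0$ on $\T$. Second, at every endpoint of a component arc of $E$ we have $|\Im p|>H\Re p$, and a small rotation in the direction of $-\Im p$ leads into that arc. To construct it, consider $\sum_\zeta(\zeta+z)/(\zeta-z)$, with one point $\zeta\in\T$ close to each endpoint, on the appropriate side. This function has positive real part in $D$, and purely imaginary nonzero values of the required signs at the endpoints. Replace $z$ by $rz$, with $r<1$ close to $1$, and take a Taylor polynomial of high degree.

Put $\psi(z)=z(1-tp(z))$ with small $t>0$. Then $\psi(0)=0$ and $\psi(\oD)\subset D$. For $\zeta\in\T$, the point $\psi(\zeta)$ lies at distance $t\Re p(\zeta)+O(t^2)$ from $\T$, and its argument is $\arg\zeta-t\Im p(\zeta)+O(t^2)$. So for small $t$ and all $\zeta\in E_j$, the distance from $\psi(\zeta)$ to $\T\setminus E_j$ is at least $H/2$ times its distance to $\T$. Near the endpoints this follows from the choice of $p$, and elsewhere from the smallness of $t$. Hence $m_j\circ\psi\le C/H$ on $E_j$, with an absolute constant $C$. Take $H\ge C(1+b)/\e$.

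Define a new system by
\[
X_i=\begin{cases}
U_i\circ\psi,&|z|\le2\varrho,\\
\max\bigl(T\circ\psi,\ T+\e\log\frac{|z|}{3\varrho}\bigr),&2\varrho\le|z|\le4\varrho,\\
T+\e\log\frac{|z|}{3\varrho},&|z|\ge4\varrho.
\end{cases}
\]
For small $t$ the formulas agree near both circles, so $X$ is a system of growth $n+2\e$. The function $X_0$ is harmonic near $\oD$, and (d) is preserved. By \eqref{inside}, $X_j-X_0\le-1+\e$ on $E_j$ and $X_j-X_0\le b$ on $\T$. Apply Lemma~\ref{real} with $\Sigma=\oD$, noting that the $B_j$ have no zeros on $\T$. Letting the parameters tend to zero slowly as $\lambda\to\infty$, we obtain \eqref{att}. $\Box$

\medskip
Now let $E=\{|\omega|\le\Omega\}$ and $E'=\{\theta\le|\omega|\le\pi\}$ be arcs of $\T$. Let $v$ be continuous on the sphere, equal to $0$ on $E$, equal to $1$ on $E'$, and harmonic elsewhere. It is symmetric in $\T$ and in the real axis. By the Schwarz--Christoffel formula,
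\begin{equation}\label{v}
\partial_zv=\mathrm{const}\cdot\bigl[(z^2-2z\cos\Omega+1)(z^2-2z\cos\theta+1)\bigr]^{-1/2},\qquad z\in D.
\end{equation}
So $|\nabla v|=\rho/\int_\Omega^\theta\rho$ on $\T$. Integration by parts shows that $v(0)$, the mean of $v$ over $\T$, equals $s(\theta)$. The measure $\Delta v/2\pi$ is positive on $E$ and negative on $E'$, with mass $c(\theta)$ on each. By the maximum principle, $s$ is strictly decreasing. By \eqref{sc}, $s\to1-\Omega/\pi$ and $c\to\infty$ as $\theta\to\Omega$, while $s\to0$ as $\theta\to\pi$.

\begin{lemma}\label{ext}
Let $y=Z_1-Z_0$, where $Z_0,Z_1$ are subharmonic of growth $m$. Suppose that $y\le0$ a.e.\ on $E$, that $y\le1$ a.e.\ on $\T$, and that the mean of $y$ over $\T$ is at least $s(\theta)$. Then $m\ge c(\theta)$.
\end{lemma}

\pf{Proof of Lemma \ref{ext}}
For $z\in D$, put
\[
f(z)=\left(\frac{z^2-2z\cos\theta+1}{z^2-2z\cos\Omega+1}\right)^{1/2},\quad f(0)=1,\qquad
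\Phi(z)=\Re\int_0^z\frac{1-f(\zeta)}\zeta\,d\zeta+\mathrm{const}.
\]
We have $f^2=1+(\cos\Omega-\cos\theta)/(\frac12(z+z^{-1})-\cos\Omega)$. Hence $\Re f>0$ in $D$, and $\Im f>0$ in the upper half of $D$. The boundary values of $f$ are positive inside $E$ and $E'$ and purely imaginary between these arcs.

On $\T$ we have $\partial_\omega\Phi=\Im f$. So we can choose the constant to make $\Phi=0$ on $E$; then $\Phi=a$ on $E'$ for some $a>0$, and $0\le\Phi\le a$. Extend $\Phi$ to the sphere by $\Phi(1/\bar z)=\Phi(z)$. Then $\Delta\Phi$ is the measure $2(\Re f-1)\,d\omega$ on $\T$, whose density is in $L^{3/2}$.

Let $\mu_0,\mu_1$ be the Riesz measures of $Z_0,Z_1$ on the sphere. By Fubini's theorem,
\[
\frac1\pi\int_\T y\,(\Re f-1)\,d\omega=\int\Phi\,d(\mu_1-\mu_0)\ge-am.
\]
Therefore $\int_\T y\,d\omega\le\int_{E'}f\,d\omega+\pi am$. Equality holds at each step for $y=v$ and $m=c(\theta)$. Subtracting the two relations gives $0\le\int_\T(y-v)\,d\omega\le\pi a(m-c(\theta))$. $\Box$

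\pf{Proof of Theorem \ref{pred}}
For $q=1$, any two subharmonic functions form a system. Suppose that $U$ satisfies (iii) of Theorem~\ref{main}, and put $y=(U_1-U_0+1)/(1+b)$. Its mean over $\T$ is at least $y(0)\ge1/(1+b)$. Lemma~\ref{ext} gives $n\ge(1+b)c(\theta)$ for every $\theta$ with $s(\theta)\le1/(1+b)$. So $n\ge n_\Omega(b)$; in the case $b\le\Omega/(\pi-\Omega)$ this follows by letting $\theta\to\Omega$.

Conversely, let $s(\theta)=1/(1+b)$. Let $U_0$ be the logarithmic potential of the positive measure $-(1+b)\Delta v/2\pi$ on $E'$, and put $U_1=U_0-1+(1+b)v$. This system has growth $n_\Omega(b)$ and satisfies (a)--(d). $\Box$

\pf{Proof of Theorem \ref{off}}
We treat general continua. After a dilation, we may assume that $E\subset\oD$.

{\em Lower bound.} Let $[w]=\min(w^+,1)$. If $w$ is a difference of two subharmonic functions of growth $m$, then
\begin{equation}\label{en}
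\int|\nabla[w]|^2\,dA\le2\pi m.
\end{equation}
For $w$ smooth on the sphere, the left side equals $-\int[w]\Delta w$, and \eqref{en} is clear. The general case follows by smoothing over rotations of the sphere and lower semicontinuity.

Suppose that $e_N<e^{-N/n}$ for infinitely many $N$, and put $\lambda=N/n$. The first two paragraphs of the proof that (ii) implies (iii) give a system $U$ of growth $n$ with property (b). The functions $u_j=[U_0-U_j]$ are quasicontinuous and belong to $H^1$ by \eqref{en}. They are admissible in \eqref{part}. By \eqref{S}, their sum is $[2U_0-S_U]$. By Lemma~\ref{pair}, the function $S_U$ is subharmonic of growth $2n$. So \eqref{en} gives $\mathcal C\le2n$. This proves that $\liminf e_N^{1/N}\ge\exp(-2/\mathcal C)$.

{\em Upper bound.} By weak compactness and truncation, \eqref{part} has a minimizer with $0\le u_j\le1$. Its members are nonconstant, so $\mathcal C>0$. Put $\widehat u_j=u_j-\sum_{i\ne j}u_i$. We use the two variations of Conti {\it et al} (2005). Let $\phi\ge0$ be smooth and let $t>0$.

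If $\phi$ vanishes near $E_j$, we may replace $u_j$ by $(u_j-t\phi)^+$. Letting $t\to0$ shows that $u_j$ is subharmonic off $E_j$. If $\phi$ vanishes near $E\setminus E_j$, we may replace $u_j$ by $(\widehat u_j+t\phi)^+$ and each other $u_i$ by $(u_i-t\phi)^+$. The total energy becomes that of $\widehat u_j+t\phi$. So $\widehat u_j$ is superharmonic off $E\setminus E_j$.

Use the superharmonic representative of $\widehat u_j$. By (F2) it equals $1$ on $E_j$, so the open set $\{\widehat u_j>0\}$ contains $E_j$. On this set $w=\sum_iu_i$ coincides with $u_j=\widehat u_j$. Hence $w$ is superharmonic there, and harmonic except on $E_j$.

It follows that $\Delta w/2\pi=\sigma-\sigma'$, where $\sigma'\ge0$ is carried by $E$, and $\sigma\ge0$ is carried by a closed set, disjoint from $E$, on which $w=0$ q.e. These measures have equal masses and finite energy, and
\[
\mathcal C=\frac1{2\pi}\int|\nabla w|^2\,dA=\int w\,d\sigma'-\int w\,d\sigma=\sigma'(E).
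\]
Since $2u_j=w+\widehat u_j$, we have $\Delta u_j/2\pi\le\sigma/2$ off $E$. This also holds near $E$, where $u_j$ is superharmonic or zero.

Let $U_0$ be a subharmonic function of growth $\mathcal C/2$ with Riesz measure $\sigma/2$. Let $U_j$ be the subharmonic representative of $U_0-u_j$. These functions form a system, $U_0$ is harmonic near $E$, and $U_j=U_0-1$ on $E_j$. Lemma~\ref{real} with $\Sigma=E$ gives $\limsup e_N^{1/N}\le\exp(-2/\mathcal C)$. $\Box$

\pf{Proof of Theorem \ref{low}}
An automorphism of $D$ fixing $\pm1$ multiplies $\tan(\omega/2)$ by a constant and preserves $\delta$. So we may assume that $\Omega_1=\pi/2-\delta$ and $\Omega_2=\pi/2+\delta$. Then $E$ is the preimage of the arc $\{|\omega|\le\Omega\}$ under $z\mapsto z^2$.

{\em Upper bound.} Let $n_\Omega(b)<\infty$, and let $(Z_0,Z_1)$ be the system built in the proof of Theorem~\ref{pred}. Put
\[
U_0(z)=Z_0(z^2),\qquad y(z)=(Z_1-Z_0)(z^2)=-1+(1+b)v(z^2).
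\]
By \eqref{v}, $v$ decreases on $[-1,1]$. By symmetry in $\T$, it follows that $v\ge v(0)$ on the negative axis. So $y\ge0$ on the imaginary axis.

Let $U_1=U_0+y$ for $\Re z\ge0$ and $U_1=U_0+y^+$ for $\Re z\le0$. This function is continuous and subharmonic in each open half-plane. On the imaginary axis it touches the subharmonic function $U_0+y$ from above, so it is subharmonic on $\C$. With $U_2(z)=U_1(-z)$, we get a system of growth $2n_\Omega(b)$ with $U^*=U_0+y^+$. It satisfies (a)--(c), and (d) is void.

{\em Lower bound.} Let $U$ satisfy (iii) of Theorem~\ref{main}, and put $u=U^*-U_0$. Then $0\le u\le b$ a.e.\ on $\T$, and $u=0$ a.e.\ on $E$.

The sets $\{U_1<U_0\}$ and $\{U_2<U_0\}$ are open in $D$ and disjoint. Both meet the interval $(-1,1)$, since $U_j-U_0$ is at most its Poisson integral. By connectedness, some $x\in(-1,1)$ belongs to neither. By \eqref{S}, $S_U-2U_0\ge0$ at $x$.

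By Lemma~\ref{pair}, the function $S_U-2U_0$ is at most the Poisson integral of its boundary values. These are at most $-1$ on $E$ and at most $u$ on $\T\setminus E$. On $\T\setminus E$, which has length $4\delta$, the Poisson kernel satisfies
\[
\frac{1-x^2}{1-2x\cos\omega+x^2}\le\frac1{|\sin\omega|}\le\frac1{\cos\delta}.
\]
Let $\bar u$ be the mean of $u$ over $\T$. We obtain $0\le-1+(2\delta/\pi+\bar u)/\cos\delta$, that is, $\bar u\ge\gamma$. In particular, $b>0$.

The function $(u(\sqrt z)+u(-\sqrt z))/(2b)$ is a difference of subharmonic functions of growth $n/(2b)$. By Lemma~\ref{ext}, $n\ge2b\,c(\theta)$ whenever $s(\theta)\le\gamma/b$. This is the left inequality in \eqref{two}.

{\em The limit.} Fix $k\in(0,1)$, put $\theta=\pi-2\delta k$, and substitute $\omega=\pi-2\delta\xi$. Then $2\delta^2\rho\to|(1-\xi^2)(\xi^2-k^2)|^{-1/2}$, and dominated convergence gives
\[
\delta\int_\Omega^\theta\rho\,d\omega\to\mathbf K'(k),\qquad
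\int_\Omega^\theta(\pi-\omega)\rho\,d\omega\to\pi,\qquad
\delta\int_0^\Omega\rho\,d\omega\to\mathbf K(k).
\]
Hence $\delta/s(\theta)\to\mathbf K'(k)$ and $\delta c(\theta)/s(\theta)\to2\mathbf K(k)/\pi$. The function $n_\Omega$ is nonincreasing by Theorem~\ref{pred}, and $\mathbf K'$ decreases continuously from $\infty$ to $\pi/2$. Since $\gamma\to1$, both sides of \eqref{two} have the stated asymptotics for $\beta>\pi/2$. For $\beta<\pi/2$, eventually $b/\gamma-1\le\Omega/(\pi-\Omega)$, and the left side is infinite. $\Box$

\section{On the error in the presence of noise}

Suppose that the filter receives $x+\xi$, where $\|x\|_{\ell_2}\le1$, the spectrum of $x$ lies in $E$, and $\xi$ is an arbitrary noise with $\|\xi\|_{\ell_2}\le\nu$. The worst $\ell_2$-error lies between $\max(e(R),\nu M(R))$ and $e(R)+\nu M(R)$.

Let $0<s\le1$, and put $\lambda=s\log(1/\nu)$. As $\nu\to0$, an error of at most $\nu^{s-o(1)}$ can be reached by causal filters of order at most $(c+o(1))\log(1/\nu)$ if and only if the pair $(c/s,\,1/s-1)$ is attainable.

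For prediction of band-limited processes, this gives a direct meaning to \eqref{sc}. The error $\nu^{s(\theta)}$ costs $c(\theta)\log(1/\nu)$ states, to leading order. The exponent $1-\Omega/\pi$, which the Szeg\H{o}--Kolmogorov formula gives for unrestricted predictors, can be approached with $O(\log(1/\nu))$ states but cannot be reached.

\section{Concluding remarks}

\begin{itemize}
\item The results concern the logarithmic scale. The terms $o(\lambda)$ in \eqref{att} are not estimated, since Lemma~\ref{dbar} is proved by compactness.
\item For a fixed guard band, Theorem~\ref{main} expresses $n^*(b)$ as the value of an extremal problem. We have bounded this value by \eqref{two}, but we have not found it in closed form.
\item If the responses have poles at several points of $D$, condition (iii) remains necessary, with (d) imposed at each pole. Lemma~\ref{real} shows that it is sufficient when $U_0$ is harmonic near $\oD$. Our reduction to that case uses a self-map of the disc that fixes the pole, so it applies to one point only.
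\end{itemize}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baratchart, L., Leblond, J., and Partington, J.R. (1996). Hardy approximation to $L^\infty$ functions on subsets of the circle. {\it Constr. Approx.} {\bf 12}, 423--435.

Buslaev, V.I. (2013). Convergence of multipoint Pad\'e approximants of piecewise analytic functions. {\it Sb. Math.} {\bf 204}, 190--222.

Conti, M., Terracini, S., and Verzini, G. (2005). A variational problem for the spatial segregation of reaction--diffusion systems. {\it Indiana Univ. Math. J.} {\bf 54}, 779--815.

Dokuchaev, N. (2012). On predictors for band-limited and high-frequency time series. {\it Signal Processing} {\bf 92}, 2571--2575.

Dokuchaev, N. (2023). Near-ideal predictors and causal filters for discrete time signals. arXiv:2302.14255.

Eremenko, A., Fuglede, B., and Sodin, M. (1992). On the Riesz charge of the lower envelope of $\delta$-subharmonic functions. {\it Potential Anal.} {\bf 1}, 191--204.

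Eremenko, A., and Sodin, M. (1992). The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. {\it St. Petersburg Math. J.} {\bf 3}, 109--136.

Gonchar, A.A. (1969). Zolotarev problems connected with rational functions. {\it Math. USSR-Sb.} {\bf 7}, 623--635.

Gonchar, A.A., and Rakhmanov, E.A. (1989). Equilibrium distributions and degree of rational approximation of analytic functions. {\it Math. USSR-Sb.} {\bf 62}, 305--348.

H\"ormander, L. (1994). {\it Notions of Convexity}. Birkh\"auser, Boston.

Prokhorov, V.A. (1994). Rational approximation of analytic functions. {\it Russian Acad. Sci. Sb. Math.} {\bf 78}, 139--164.

Rakhmanov, E.A. (2016). The Gonchar--Stahl $\rho^2$-theorem and associated directions in the theory of rational approximations of analytic functions. {\it Sb. Math.} {\bf 207}, 1236--1266.

Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.

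Shen, J., and Strang, G. (1999). The asymptotics of optimal (equiripple) filters. {\it IEEE Trans. Signal Process.} {\bf 47}, 1087--1098.

Walsh, J.L. (1969). {\it Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th ed. American Mathematical Society, Providence.

\endgroup
\end{document}
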